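\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nm}{\mathsf{N}}
\newcommand{\as}{\operatorname{as}}
\newcommand{\sens}{\operatorname{sens}}
\newcommand{\Inf}{\operatorname{Inf}}

\title{Random transformers have low sensitivity\\ at every attention temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that randomly initialized softmax transformers compute Boolean functions of low sensitivity, however large their attention logits are.
Consider a transformer on strings of $n$ bits with a fixed number $L$ of layers, Gaussian weights and embeddings, and width at least $C\ln^2n$.
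Its expected average sensitivity is $O((\ln n)^{7L})$, uniformly in the width and in the scale of the query and key weights.
This establishes the bias observed experimentally in [Bhattamishra et al., ACL 2023].
Earlier bounds for softmax attention grow exponentially with the logits, and lose a power of $n$ as soon as a head can single out one token.
Our main tool also applies to trained weights: the total influence of a transformer is at most the product of the Lipschitz constants of its logits and position-wise maps, times a polylogarithmic factor per layer.
Computing parity with constant margin therefore requires Lipschitz constants whose product is $n^{1/L-o(1)}$ per layer, and this exponent is optimal.
\end{abstract}

\section{Introduction}
A large neural network can fit its training data in many ways, and its architecture helps to decide which one it finds.
This preference can be measured by drawing the weights at random and looking at the resulting function \cite{valle}.
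For functions of bit strings, a standard measure of complexity is the \emph{average sensitivity}: the mean number of single-bit flips that change the label of a uniformly random string.
For strings of length $n$ it equals $n$ for parity, and its mean is $n/2$ for a uniformly random function.
Functions of low average sensitivity are stable under noise and close to polynomials of low degree, which makes them learnable \cite{lmn,odonnell}.

Bhattamishra, Patel, Kanade and Blunsom \cite{bhatt} found experimentally that random transformers \cite{vaswani} are biased towards functions of low sensitivity.
This bias has since been used to explain both the robustness of transformers and their failure to learn parity \cite{hahnrofin,vasudeva,kover}.
The existing theory covers two extremes.
If the attention logits are bounded, each token receives weight $O(1/n)$, so one bit has little influence on the output \cite{hahn,hahnrofin}.
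The constants in these bounds are exponential in the size of the logits.
If instead the softmax is replaced by the selection of a single token, the network is a Boolean circuit of constant depth \cite{hao}, and such circuits have polylogarithmic average sensitivity \cite{lmn,boppana}.

Softmax attention with large logits falls under neither case.
A head needs logits of order $\ln n$ just to put constant weight on one token, and logits are deliberately scaled by $\ln n$ for this purpose \cite{chiang}.
At that scale the first family of bounds loses a power of $n$ in every layer.
The second does not apply, since a softmax head can also average, and suitable softmax transformers do compute parity \cite{chiang}.
To our knowledge, it has remained open whether the bias survives in this regime.

\subsection{Our contribution}
We show that it survives at every scale of the logits.
Let $L$ be the depth and let $\beta$ be the standard deviation of the random logits, which plays the role of an inverse temperature.
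We prove the following.
\begin{itemize}
\item A Gaussian transformer of width at least $C\ln^2n$ has expected average sensitivity at most $(C(1+\beta)\ln^5n)^L$, for any embeddings, masks and positional biases.
With Gaussian embeddings and fixed depth, the bound is $O((\ln n)^{7L})$ \emph{uniformly in $\beta$} (Theorem \ref{thm:main}).
\item For arbitrary weights and $H$ heads, if the logits are $B$-Lipschitz and the position-wise maps are $\Lambda$-Lipschitz, then each output token has total influence at most $(CH\Lambda B\ln^4n)^L$ (Theorem \ref{thm:circuit}).
The dependence on the attention weights is thus polynomial instead of exponential, and the factor $\Lambda^L$ is optimal.
\item For bounded $\beta$, the expected sensitivity is bounded independently of $n$ and of the width.
Without masks and positional biases, all but an expected fraction $O(n^{-1/2})$ of the strings have no sensitive bit (Theorem \ref{thm:bounded}).
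\end{itemize}
For comparison, the outputs of a wide fully connected ReLU network on two neighbouring strings are Gaussian with correlation $1-\Theta(1/n)$ \cite{depalma}, which gives expected average sensitivity $\Theta(\sqrt n)$.
The priors of the two architectures are therefore sharply separated.

The first two results are the main ones; the third adapts the argument of \cite{hahn} to random weights.
The proof of Theorem \ref{thm:circuit} extends the method of random restrictions to real-valued layers.
It rounds the logits to constant accuracy, but uses the rounded values only to bound how much attention can move to new keys, so rounding errors do not accumulate with depth.
The uniformity in $\beta$ comes from a Gaussian estimate showing that only $O(\ln n)$ keys can be nearly tied for the maximum.

\subsection{Further related works}
Hahn and Rofin \cite{hahnrofin} show that high sensitivity forces large weights or a blowup in the layer normalization, and relate this to sharp minima.
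K\"over et al.\ \cite{kover} prove that a random transformer almost surely has strings of sensitivity zero at all large lengths, and observe experimentally that low sensitivities dominate.
Vasudeva et al.\ \cite{vasudeva} study the bias through kernel spectra and experiments, and Haris, Zhang and Yoshida \cite{haris} through noise stability.
Kozachinskiy, Steifer and Wa{\l}\k{e}ga \cite{koz} investigate which transformers can express parity.
Transformers with constant-precision arithmetic are constant-depth circuits \cite{li}; we make no assumption on precision.

Several of our tools are classical.
We use H{\aa}stad's switching lemma \cite{hastad}, and restrictions were applied to hard attention in \cite{hahn}.
Our weights on the input bits are a real-valued version of fractional certificates \cite{aaronson,tal}, and our count of query sequences resembles the count of sensitive walks in \cite{gstw}.
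We also use the Gumbel representation of the softmax \cite{yellott} and isolation by random subsets \cite{vv}.
The change of variables in Lemma \ref{lem:ties} is related to the Gaussian representation of the Wills functional \cite{vitale}.

\section{Setup and Gaussian readout}\label{sec:setup}
The input is $x\in\{-1,1\}^n$ with $n\ge2$, and $x^j$ denotes $x$ with its $j$-th bit flipped.
There are $n+1$ tokens, which are unit vectors of $\R^d$.
The initial token $h^0_i(x)$ is an arbitrary function of $i$ and $x_i$ for $1\le i\le n$, and $h^0_0$ is a constant classification token.
We write $|\cdot|$ for the Euclidean norm and put $\Nm(v)=v/|v|$, with $\Nm(0)$ any fixed unit vector.

Each of the $L\ge1$ layers has $H$ heads of dimension $r=d/H$.
In head $\alpha$, position $i$ attends to a fixed nonempty set of positions $M_i^\alpha$, called its mask, with fixed real positional biases $b^\alpha_{ik}$.
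Masks and biases may vary between layers.
A layer maps the tokens $(h_i)$ to the tokens $(h_i')$ by
\begin{align}
z^\alpha_{ik}&=\frac{\beta}{\sqrt r}\,(Q_\alpha h_i)\cdot(K_\alpha h_k)+b^\alpha_{ik}\,,\qquad k\in M^\alpha_i\,,\label{eq:logit}\\
a^\alpha_{ik}&=\frac{\exp z^\alpha_{ik}}{\sum_{k'\in M_i^\alpha}\exp z^\alpha_{ik'}}\,,\qquad u^\alpha_i=\sum_{k\in M_i^\alpha}a^\alpha_{ik}\,h_k\,,\label{eq:att}\\
g_i&=\Nm\left(h_i+\sigma W_O\,(V_1u_i^1,\ldots,V_Hu_i^H)\right),\qquad
h_i'=\Nm\left(g_i+\sigma W_2\,\frac{\tau(W_1g_i)}{\sqrt{4d}}\right).\label{eq:block}
\end{align}
The activation $\tau$ is $1$-Lipschitz with $\tau(0)=0$, for instance the ReLU.
The matrices $Q_\alpha,K_\alpha\in\R^{r\times d}$ and $W_1\in\R^{4d\times d}$ have standard Gaussian entries.
The matrices $V_\alpha\in\R^{r\times d}$, $W_O\in\R^{d\times d}$ and $W_2\in\R^{d\times4d}$ have centered Gaussian entries of variance $1/d$.
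All entries in all layers are independent.
The usual initialization has $\beta$ and $\sigma$ of order one.
We regard $H$ and $\sigma\ge0$ as constants and let $\beta\ge0$ be arbitrary.

Let $h_i^l(x)$ be the tokens after $l$ layers.
The classifier is $\psi(x)=\operatorname{sign}(\xi\cdot h_0^L(x))$, where $\xi$ is an independent standard Gaussian vector.
For a classifier $\psi$ and a function $h$ with values in a normed space, we define
\begin{gather*}
\sens(\psi,x)=\#\{j:\psi(x^j)\ne\psi(x)\}\,,\qquad \as(\psi)=\E_x\sens(\psi,x)\,,\\
\Inf(h)=\E_x\sum_{j=1}^n\|h(x)-h(x^j)\|\,,
\end{gather*}
with $x$ uniform.
We call $\Inf(h)$ the total influence of $h$.
By rotation invariance, any two unit vectors $h,\tilde h$ satisfy
\begin{equation}\label{eq:readout}
\Prob_\xi\left(\operatorname{sign}(\xi\cdot h)\ne\operatorname{sign}(\xi\cdot\tilde h)\right)=\frac{\arccos(h\cdot\tilde h)}{\pi}\le\frac{|h-\tilde h|}{2}\,.
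\end{equation}
In particular, $\E\as(\psi)\le\frac12\E\Inf(h^L_0)$.

Finally, let $m=\lceil9\ln n\rceil$.
We call a family of unit vectors $(h_i)$ \emph{$\kappa$-independent} if $|\sum_ic_ih_i|\ge\kappa|c|$ for every real vector $c$ with at most $m$ nonzero entries.

\section{Theoretical results}
\subsection{Random weights at every temperature}
The following theorem is our main result, and is proved in Appendix \ref{app:main}.
\begin{thm}[every temperature]\label{thm:main}
Let $\psi$ be the random classifier of Section \ref{sec:setup}.
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $H$ and $\sigma$, such that for $d\ge C\ln^2n$,
\[
\E\as(\psi)\le\left(C\,(1+\beta)\ln^5n\right)^L.
\]
\item[(b)] Suppose that the initial tokens are $\kappa$-independent for every $x$, with $\kappa>0$.
There is a constant $C$, depending only on $L$, $H$, $\sigma$ and $\kappa$, such that for $d\ge C\ln^2n$,
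\[
\sup_{\beta\ge0}\,\E\as(\psi)\le C\,(\ln n)^{7L}\,.
\]
\end{enumerate}
\end{thm}
Flipping each bit independently with probability $\epsilon$ changes the label with probability at most $\epsilon\as(\psi)$, as one sees by making the flips one at a time.
Under (b), the label of a random string thus survives $n/(\ln n)^{7L+1}$ random flips with probability tending to one.
Part (a) also allows the depth to grow: for polylogarithmic $\beta$ it gives $\E\as(\psi)\le n^{o(1)}$ whenever $L=o(\ln n/\ln\ln n)$.

\begin{rem}
Part (b) covers Gaussian embeddings.
Let $h^0_i=\Nm(e_{x_i}+p_i)$ and $h^0_0=\Nm(p_0)$, where $e_{\pm1},p_0,\ldots,p_n$ are independent $N(0,I/d)$ vectors.
For $d\ge C\ln^2n$, by \eqref{eq:DS} below and a union bound, any $m+2$ of these vectors form a matrix with singular values in $[1/2,2]$, except with probability $1/n$.
The tokens are then $\frac18$-independent for every $x$.
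The exceptional event adds at most $1$ to $\E\as(\psi)$.
\end{rem}

\subsection{Arbitrary weights}\label{ssec:circuit}
Our second result uses only the form \eqref{eq:att} of the attention.
An \emph{attention circuit} with $L$ layers and $H$ heads consists of the following functions on $\{-1,1\}^n$.
\begin{itemize}
\item Tokens $h^l_i$, for $0\le l\le L$ and $0\le i\le n$, with values in the unit ball of a normed space.
The token $h^0_i$ depends only on $x_i$, and $h^0_0$ is constant.
\item Real logits $z^{l,\alpha}_{ik}$, for $1\le l\le L$, $1\le\alpha\le H$ and $k$ in a fixed nonempty mask $M^{l,\alpha}_i$.
They define the averages $u^{l,\alpha}_i$ of the tokens $h^{l-1}_k$ as in \eqref{eq:att}.
\end{itemize}
Fix $\Lambda,B\ge1$.
For a pair of strings $y,y'$, write $\Delta f=f(y)-f(y')$.
We call the pair \emph{regular} if, for all indices,
\begin{align}
\min\{1,|\Delta z^{l,\alpha}_{ik}|\}&\le B\left(\|\Delta h_i^{l-1}\|+\|\Delta h^{l-1}_k\|\right),\label{eq:regB}\\
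\|\Delta h^l_i\|&\le\Lambda\Big(\|\Delta h^{l-1}_i\|+\sum_\alpha\|\Delta u^{l,\alpha}_i\|\Big).\label{eq:regL}
\end{align}
For example, fix any weights in \eqref{eq:logit}--\eqref{eq:block} and use the stabilized normalization $v/\sqrt{|v|^2+\epsilon^2}$.
Then every pair is regular, with $B=1+\beta\max\|Q_\alpha\|\|K_\alpha\|/\sqrt r$ and with $\Lambda$ polynomial in $1/\epsilon$ and in the operator norms in \eqref{eq:block}.
Rotary position embeddings do not change these constants.

\begin{thm}[arbitrary weights]\label{thm:circuit}
There is a universal constant $C$ such that, if every pair of strings is regular, then for every $i$,
\[
\Inf(h^L_i)\le\left(CH\Lambda B\ln^4n\right)^L.
\]
If the circuit is random and each fixed pair is regular with probability at least $1-\exp(-256\ln^2n)$, the same bound holds for $\E\Inf(h_i^L)$.
\end{thm}
Appendix \ref{app:circuit} contains the proof.
Suppose that a linear functional of norm one, applied to $h_0^L$, has sign $f(x)$ and absolute value at least $\gamma$ for all $x$.
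Then $2\gamma\as(f)\le\Inf(h_0^L)$.
Computing parity with margin $\gamma$ therefore requires
\begin{equation}\label{eq:parity}
H\Lambda B\ge\frac{(2\gamma n)^{1/L}}{C\ln^4n}\,.
\end{equation}
For constant $L$, $H$, $\Lambda$ and $\gamma$, bounds that are exponential in the logits only force $B=\Omega(\ln n)$.

\begin{rem}
The factor $\Lambda^L$ and the exponent in \eqref{eq:parity} are optimal.
Let $\Lambda$ be an integer with $\Lambda^L\le n$.
The triangle wave $\varphi(u)=\operatorname{dist}(\Lambda u,2\mathbb Z)$ is $\Lambda$-Lipschitz, and its $L$-th iterate is $\operatorname{dist}(\Lambda^Lu,2\mathbb Z)$.
Take $h_i^0=(1+x_i)/2$, let position $0$ average the tokens $1,\ldots,\Lambda^L$ with zero logits, and apply $\varphi$ to the result once in each layer.
This circuit has $H=B=1$ and outputs the parity of $\Lambda^L$ bits, whose total influence is $\Lambda^L$.
\end{rem}

\subsection{Bounded logits}
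For bounded $\beta$ the logarithms disappear, and the width need not grow with $n$.
We prove this in Appendix \ref{app:bounded}.
\begin{thm}[bounded logits]\label{thm:bounded}
Let $\psi$ be as in Section \ref{sec:setup}, with $d\ge5$ and $r\ge64\beta^2$.
There is a constant $C$, depending only on $H$ and $\sigma$, such that with $\Gamma=Ce^{10\beta^2}$ we have $\E\sens(\psi,x)\le\Gamma^L$ for every $x$.
If all masks are full and all positional biases vanish, then also $\Prob(\sens(\psi,x)>0)\le4\Gamma^L/\sqrt n$.
\end{thm}

\subsection{Heuristic argument}
We explain informally why large logits do little harm; the proofs do not rely on this discussion.
In the first layer, flipping bit $j$ changes only key $j$.
The average seen by position $0$ then moves by $O(a_{0j}(x)+a_{0j}(x^j))$.
Since $x^j$ is also uniform and the attention weights sum to one, the total influence is $O(1)$ at any temperature.

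This computation cannot simply be iterated, because the next layer may attend to exactly those tokens that are unusually sensitive at $x$.
We therefore fix most of the bits at random, so as to control all tokens together.
On the remaining subcube each logit is determined, up to a constant error, by $O(\ln n)$ adaptive queries.
A softmax is the distribution of a maximizer after noise is added to the logits, and the switching lemma makes this maximizer easy to compute after one more restriction.
Few bits can then move attention to new keys, while the keys that already receive attention contribute a convex combination of their own sensitivities.
Each layer leaves a fraction of about $1/(H\Lambda B\ln^4n)$ of the bits free, which accounts for Theorem \ref{thm:circuit}.

The resulting bound deteriorates as $\beta\to\infty$.
However, for $\beta\gg\ln^2n$ a random head ignores all but $O(\ln n)$ keys.
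It can then be simulated by a few hard attention heads, for which the size of the logits is irrelevant.

\section{Conclusions}
Gaussian transformers of fixed depth have polylogarithmic average sensitivity over the whole range from uniform to hard attention.
Their bias towards low sensitivity thus does not depend on attention being diffuse.
Training can produce a function of polynomial sensitivity with constant margin only by making $H\Lambda B$ polynomially large.

Our bounds are asymptotic, and we do not claim that the powers of $\ln n$ are optimal.
Theorem \ref{thm:main}(b) is uniform in a temperature shared by all heads, with the scale $\sigma$ of the other weights held fixed.
Transformers that mix diffuse heads with heads of polynomially large $\beta$ are covered only by bounds that grow with the largest $\beta$, and their sensitivity remains to be determined.

\appendix
\section{Estimates for one random layer}\label{app:setup}
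Here $c,C>0$ depend only on $H$ and $\sigma$, and may change from line to line.
We use the following bounds \cite{ds}.
If $G$ is a $k\times k'$ standard Gaussian matrix with $k\ge k'$ and $\lambda>0$, then each of the inequalities
\begin{equation}\label{eq:DS}
s_{\max}(G)\le\sqrt k+\sqrt{k'}+\lambda\,,\qquad s_{\min}(G)\ge\sqrt k-\sqrt{k'}-\lambda
\end{equation}
for its extreme singular values fails with probability at most $e^{-\lambda^2/2}$.
We also use
\begin{equation}\label{eq:norm}
|\Nm(v)-\Nm(v')|\le2|v-v'|/|v|\qquad(v\ne0)\,.
\end{equation}
If $a(\theta)$ is the softmax of $(1-\theta)z+\theta z'$, differentiation gives
\begin{equation}\label{eq:softmax}
\|a(1)-a(0)\|_1\le2\int_0^1\sum_ka_k(\theta)\,|z_k-z_k'|\,\mathrm d\theta\le2\|z-z'\|_\infty\,.
\end{equation}

Write \eqref{eq:block} as $h_i'=\Phi(h_i,u_i)$ with $u_i=(u_i^\alpha)_\alpha$.
The random map $\Phi$ is independent of the query and key matrices.
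It consists of two \emph{sublayers} of the form $\Nm(h+\sigma Zv)$, where $h$ is a unit vector and $Z$ has $d$ rows, has independent $N(0,1/d)$ entries and is independent of $(h,v)$.

\begin{lem}\label{lem:ball}
For fixed $h,v$ with $|h|=1$ and any $\epsilon>0$, we have $\Prob(|h+\sigma Zv|\le\epsilon)\le(2\epsilon)^d$.
\end{lem}
\begin{proof}
We may assume $\epsilon\le1/2$ and $\rho=\sigma|v|>0$.
On the ball of radius $\epsilon$ around $-h$, the density of $\sigma Zv$ is at most $(d/(2\pi\rho^2))^{d/2}e^{-d/(8\rho^2)}$.
This is largest at $\rho=1/2$, where it equals $(2d/(\pi e))^{d/2}$.
The ball has volume at most $(2\pi e/d)^{d/2}\epsilon^d$.
\end{proof}

\begin{lem}\label{lem:layer}
\begin{enumerate}
\item[(i)] Fix a unit vector $h$ and vectors $u^\alpha$ of norm at most one.
Except with probability $Ce^{-cd}$, the two vectors that are normalized in computing $\Phi(h,u)$ have norms in $[1/4,C]$, and for all $(\tilde h,\tilde u)$,
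\[
|\Phi(h,u)-\Phi(\tilde h,\tilde u)|\le C\Big(|h-\tilde h|+\sum_\alpha|u^\alpha-\tilde u^\alpha|\Big).
\]
\item[(ii)] Fix unit vectors $h_i,h_k,\tilde h_i,\tilde h_k$.
Except with probability $Ce^{-cd}+4e^{-300\ln^2n}$, the corresponding logits \eqref{eq:logit} differ by at most $50\beta\ln n\,(|h_i-\tilde h_i|+|h_k-\tilde h_k|)$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:DS}, the operator norms of $V_\alpha$, $W_O$, $W_2$ and $W_1/\sqrt{4d}$ are at most $4$, except with probability $Ce^{-cd}$.
By Lemma \ref{lem:ball}, both norms in (i) exceed $1/4$, except with probability $2\cdot2^{-d}$.
Now (i) follows from \eqref{eq:norm}.

For (ii), the difference of the logits is
\begin{equation}\label{eq:split}
\frac\beta{\sqrt r}\left(Q_\alpha(h_i-\tilde h_i)\cdot K_\alpha h_k+Q_\alpha\tilde h_i\cdot K_\alpha(h_k-\tilde h_k)\right).
\end{equation}
For fixed $v,v'$, the variable $Q_\alpha v\cdot K_\alpha v'/\sqrt r$ has the law of $|v||v'|\,XY$, where $rX^2$ is chi-squared with $r$ degrees of freedom, $X\ge0$, and $Y$ is an independent standard Gaussian.
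We have $\Prob(X>2)\le e^{-r/2}$ and $\Prob(|Y|>25\ln n)\le2e^{-300\ln^2n}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We deduce the theorem from Theorem \ref{thm:circuit}, whose proof is independent of this appendix.
Since $\as(\psi)\le n$, we may assume that $L\le n$ and that $n$ exceeds any given constant.

\subsection{Part (a)}
Fix two strings.
The tokens entering a layer are independent of its weights.
We apply Lemma \ref{lem:layer} conditionally to each of the $O(n^3)$ logits and updates.
For $d\ge C\ln^2n$, the pair is regular with $\Lambda=C$ and $B=1+50\beta\ln n$, except with probability $\exp(-256\ln^2n)$.
Theorem \ref{thm:circuit} and \eqref{eq:readout} give the claim.

\subsection{Few keys are nearly tied}
\begin{lem}\label{lem:ties}
Let $(h_k)$ be at most $n+1$ unit vectors that are $\kappa$-independent, let $b_k\in\R$, and let $G$ be a standard Gaussian vector.
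Put $\delta=\kappa^2/(2m)$.
The probability that at least $3m$ of the numbers $G\cdot h_k+b_k$ lie within $\delta$ of their maximum is at most $10n^{-4}$.
\end{lem}
\begin{proof}
Let $F(g)=\delta\ln\sum_k\exp((g\cdot h_k+b_k)/\delta)$, and let $\pi=\pi(g)$ be the probability vector proportional to the terms of this sum.
Then $\nabla F=\sum_k\pi_kh_k$ and $\nabla^2F=\Sigma_\pi/\delta$, where $\Sigma_\pi$ is the covariance matrix of $h_k$ under $\pi$.
The map $g\mapsto g+\nabla F(g)$ is injective, being the gradient of a strictly convex function.
Changing variables in the Gaussian integral gives
\begin{equation}\label{eq:change}
\E\left[\exp\left(-G\cdot\nabla F(G)-\tfrac12|\nabla F(G)|^2\right)\det\left(I+\Sigma_{\pi(G)}/\delta\right)\right]\le1\,.
\end{equation}

On the event $\mathcal E$ in the statement, $\pi_k\le e/(3m)\le1/m$ for all $k$.
Hence $\pi$ is a convex combination of uniform distributions on sets of size $m$, since these are the extreme points of the set of probability vectors with entries at most $1/m$.
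The covariance of such a uniform distribution is $APA^\top/m$.
Here the columns of $A$ are the $m$ vectors, so $s_{\min}(A)\ge\kappa$, and $P$ is an orthogonal projection of rank $m-1$.
This covariance therefore has $m-1$ eigenvalues that are at least $\kappa^2/m=2\delta$.
The covariance of a mixture dominates the mixture of the covariances, and $\ln\det$ is increasing and concave.
Thus $\det(I+\Sigma_\pi/\delta)\ge3^{m-1}$ on $\mathcal E$.

Let $Y=\max_kG\cdot h_k$.
Since $G\cdot\nabla F\le Y$ and $|\nabla F|\le1$, \eqref{eq:change} yields
\[
\Prob(\mathcal E,\ Y\le5\ln n)\le e^{1/2}n^53^{1-m}\le5n^{-4}\,.
\]
Markov's inequality for $e^Y$ gives $\Prob(Y>5\ln n)\le(n+1)e^{1/2}n^{-5}\le5n^{-4}$.
\end{proof}

\subsection{Part (b)}
Constants may now depend on $L$ and $\kappa$ as well.
Let $C_0$ be a large constant, chosen below.
For $\beta\le C_0\ln^2n$ the claim follows from (a), so assume $\beta>C_0\ln^2n$.
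Fix an input $x$.

\paragraph{The tokens stay independent.}
Consider a sublayer $\Nm(h_i+\sigma Zv_i)$ whose input tokens are $\kappa'$-independent, and a set $J$ of at most $m$ positions.
Let $U$ and $U'$ be the spans of $(h_i)_{i\in J}$ and $(v_i)_{i\in J}$.
By \eqref{eq:DS}, except with probability $2e^{-cd}$, every $v\in U'$ satisfies $|Zv|\ge|v|/2$, and the projection of $Zv$ on $U$ has norm at most $|v|/4$.
Then $|h\cdot Zv|\le|h||Zv|/2$ for all $h\in U$, and hence $|h+\sigma Zv|\ge|h|/2$.
It follows that
\[
\Big|\sum_{i\in J}c_i\,\Nm(h_i+\sigma Zv_i)\Big|\ge\frac{\kappa'|c|}{2\max_i|h_i+\sigma Zv_i|}\,.
\]
The maximum is at most $C$ by Lemma \ref{lem:layer}(i).
There are at most $(n+2)^m$ sets $J$, and $d\ge C\ln^2n$.
So there is a constant $\kappa_*>0$ such that, except with probability $n^{-2}$, the tokens are $\kappa_*$-independent in every layer.

Put $\delta=\kappa_*^2/(2m)$.
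For a given layer, head and query position, call a key \emph{close} if its logit is within $\beta\delta/2$ of the maximum, and \emph{very close} if it is within $\beta\delta/4$.
Given the incoming tokens and $q=Q_\alpha h_i$, the logits are $(\beta|q|/\sqrt r)\,G\cdot h_k+b^\alpha_{ik}$, where $G=K_\alpha^\top q/|q|$ is standard Gaussian.
Moreover $|q|\ge\sqrt r/2$ except with probability $e^{-cd}$.
By Lemma \ref{lem:ties} and a union bound, except with probability $Cn^{-2}$, every query has fewer than $3m$ close keys.

\paragraph{A sparse surrogate.}
Let $N=\lceil36m\ln n\rceil$ and $A_0=\{0,\ldots,n\}$.
Independently of the weights, draw sets $A_1,\ldots,A_N$ by including each position in each set independently with probability $1/(3m)$.
We define a surrogate network with the same weights and readout.
For each head and query, and each $\nu$ such that $A_\nu$ meets the mask, it selects the key of largest logit in the intersection, breaking ties by the smallest index.
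It then takes the softmax over the set of selected keys only.
Let $\hat h^l_i$, $\hat z$ and $\hat\psi$ be its tokens, logits and classifier.

We claim that for all weights and all sets,
\begin{equation}\label{eq:surrogate}
\as(\hat\psi)\le(C\ln^6n)^L\,.
\end{equation}
The pair $(i,\hat h^l_i)$ takes finitely many values as the input varies.
Encode it as the corresponding standard basis vector of an $\ell^1$ space.
We use these vectors as the tokens of an attention circuit with heads $(\alpha,\nu)$ and masks $A_\nu\cap M_i^\alpha$; an empty mask is replaced by $M_i^\alpha$.
Its logits are $\lambda(\hat z^\alpha_{ik}-\epsilon k)$, with $\epsilon>0$ so small and $\lambda$ so large that the selected key has weight at least $3/4$ on every input.
A logit can change only if one of its two tokens changes, and a token that changes moves by $2$.
So \eqref{eq:regB} holds with $B=1$.
The new token at $i$ is determined by the old one and by the selected pairs $(k,\hat h_k)$.
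If the pair selected by a head changes, its average moves by at least $1$.
So \eqref{eq:regL} holds with $\Lambda=2$.
Theorem \ref{thm:circuit} with $H(N+1)=O(\ln^2n)$ heads gives \eqref{eq:surrogate}.

\paragraph{The surrogate is accurate.}
The close keys of the original network at $x$ are independent of the sets $A_\nu$.
If a query has fewer than $3m$ close keys, a given one is the only close key in $A_\nu$ with probability at least $1/(9m)$, for each $\nu\ge1$.
Hence, except with probability $Cn^{-2}$, every close key of every query is isolated in this way by some set.

The tokens entering a layer, in both networks, are independent of the weights of that layer.
Except with probability $n^{-2}$, we may therefore apply Lemma \ref{lem:layer} to compare all logits and updates of the two networks at $x$.
Let $\epsilon_l=\max_i|\hat h_i^l(x)-h_i^l(x)|$.
We show by induction that $\epsilon_l\le n^{-2}$; note that $\epsilon_0=0$.

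The logits of layer $l$ differ by at most $100\beta\epsilon_{l-1}\ln n$, which is less than $\beta\delta/8$ for large $n$.
Each very close key is therefore selected in the set that isolates it.
The other keys have total weight at most $ne^{-\beta\delta/4}$ in the original network.
By \eqref{eq:softmax}, the two attention vectors differ in $\ell^1$ by at most $200\beta\epsilon_{l-1}\ln n+2ne^{-\beta\delta/4}$.
Lemma \ref{lem:layer}(i) then gives $\epsilon_l\le C(\beta\epsilon_{l-1}\ln n+ne^{-\beta\delta/4})$, and iterating,
\[
\epsilon_l\le(C\beta\ln n)^L\,n\,e^{-\beta\delta/4}\,.
\]
We have $\delta\ge c/\ln n$, where neither $c$ nor $C$ depends on $C_0$.
For large $C_0$, the right-hand side is decreasing on $\beta\ge C_0\ln^2n$ and is at most $n^{-2}$ there.
This completes the induction.

By \eqref{eq:readout}, $\Prob(\psi(x)\ne\hat\psi(x))\le Cn^{-2}$ for every $x$.
Hence $\E\as(\psi)\le\E\as(\hat\psi)+2C/n$, and \eqref{eq:surrogate} concludes the proof.
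\qed

\section{Proof of Theorem \ref{thm:circuit}}\label{app:circuit}
\subsection{Preliminaries}
A \emph{$p$-restriction} of a subcube keeps each free bit free with probability $p$ and otherwise fixes it to a uniform value, independently over the bits.
We use the switching lemma \cite{hastad} in the form given in \cite[Section 4.4]{odonnell}.
If $F$ is a disjunction of conjunctions of at most $t$ literals each, then after a $p$-restriction its decision tree depth is at least $D$ with probability at most $(5pt)^D$.

We also use two elementary facts.
If the $\omega_k$ are independent standard Gumbel variables, the maximizer of $z_k+\omega_k$ is distributed as the softmax of $z$ \cite{yellott}.
If $X$ is a sum of independent variables with values in $[0,1]$, then $\E e^X\le e^{2\E X}$, so that
\begin{equation}\label{eq:chernoff}
\Prob(X>\lambda)\le e^{2\E X-\lambda}\,.
\end{equation}

The next lemma allows us to round the logits without incurring an additive error.
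\begin{lem}\label{lem:round}
Let $a,a',\tilde a,\tilde a'$ be the softmax vectors of $z,z',\tilde z,\tilde z'$, where $\|z-\tilde z\|_\infty\le\frac12$ and $\|z'-\tilde z'\|_\infty\le\frac12$.
Then, with $d_{\mathrm{TV}}$ the total variation distance,
\[
\|a-a'\|_1\le19\sum_ka_k\min\{1,|z_k-z'_k|\}+6\,d_{\mathrm{TV}}(\tilde a,\tilde a')\,.
\]
\end{lem}
\begin{proof}
Let $\mu$ be the sum on the right, and let $E=\{k:|z_k-z_k'|>1\}$, so that $a(E)\le\mu$.
The ratios $a_k/\tilde a_k$ and $a'_k/\tilde a'_k$ lie in $[1/e,e]$.
Therefore
\[
a'(E)\le e\,\tilde a'(E)\le e^2\mu+e\,d_{\mathrm{TV}}(\tilde a,\tilde a')\,.
\]
Put $\rho_k=a_ke^{z_k'-z_k}$ for $k\notin E$, and $\rho_k=0$ for $k\in E$.
Since $|e^s-1|\le2|s|$ for $|s|\le1$, we have $\|\rho-a\|_1\le2\mu$.
The vector $\rho$ is a positive multiple of $a'\mathbf 1_{E^c}$, so
\[
\|\rho-a'\mathbf 1_{E^c}\|_1=\big|\|\rho\|_1-a'(E^c)\big|\le2\mu+a'(E)\,.
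\]
Hence $\|a-a'\|_1\le4\mu+2a'(E)$, which gives the claim.
\end{proof}

Since $\Inf(h_i^L)\le2n$, we may assume that $L,H\le n$ and that $n$ is large.
We set
\begin{gather*}
t=\lceil10\log_2n\rceil\le16\ln n\,,\qquad R=7t^2\,,\qquad\eta=\frac1{2t}\,,\\
S_0=2\,,\qquad S_l=S=44H\Lambda R\,,\qquad p_l=\frac{\eta}{8BS_{l-1}}\qquad(l\ge1)\,.
\end{gather*}
For $w\in\R^n$ and a set $J$ of bits, let $w[J]=\sum_{j\in J}w_j$.
Let $y\triangle y'$ be the set of bits where $y$ and $y'$ differ.

\subsection{The construction}
Independently of the circuit, we draw subcubes $\{-1,1\}^n=\Omega_0\supseteq\Omega_1\supseteq\cdots\supseteq\Omega_L$, with sets of free bits $T_l$, and points $x_l\in\Omega_l$.
Given $\Omega_{l-1}$, we proceed as follows.
\begin{enumerate}
\item Draw $x_{l-1}$ uniformly from $\Omega_{l-1}$.
Independently, form $T'\subseteq T_{l-1}$ by keeping each bit with probability $p_l$.
Let $\Omega'$ be the subcube of strings that agree with $x_{l-1}$ outside $T'$.
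\item Let $\Omega_l$ be a $1/(10t)$-restriction of $\Omega'$, drawn with fresh randomness.
\end{enumerate}
Finally, we draw $x_L$ uniformly from $\Omega_L$.
Let $\mathcal F_l$ denote everything drawn up to and including $\Omega_l$, and let $\mathcal P$ be the union of the Hamming balls of radius $t$ around $x_0,\ldots,x_L$.

Now fix any attention circuit, regular or not.
We define weight vectors $w^l_i(y)\in[0,\infty)^n$ for $y\in\Omega_l$, determined by the circuit and by $\mathcal F_l$.
Their purpose is to satisfy
\begin{equation}\label{eq:cert}
\|h^l_i(y)-h^l_i(y')\|\le w^l_i(y)[y\triangle y']\qquad\text{for all }y,y'\in\mathcal P\cap\Omega_l\,.
\end{equation}
Let $w^0_0=0$, and for $i\ge1$ let $w^0_i$ be twice the $i$-th basis vector.
Given $w^{l-1}$, we omit the layer index from the logits and put
\[
v_{ik}(y)_j=\min\left\{1,\,B\left(w^{l-1}_i(y)_j+w^{l-1}_k(y)_j\right)\right\}.
\]

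\paragraph{Trees for the logits.}
For each pair $(i,k)$ we define a decision tree on inputs $y\in\Omega'$.
It maintains a point $q$, initially $x_{l-1}$, and the set $J$ of queried bits.
\begin{itemize}
\item If $|J|=t$, it stops at a \emph{failed} leaf.
\item Otherwise, if some $j\in T'\setminus J$ has $v_{ik}(q)_j>\eta$, it queries the smallest such $j$, sets $q_j=y_j$ and repeats.
\item Otherwise it stops, and the leaf is \emph{failed} if $v_{ik}(q)[T'\setminus J]>1/2$.
\end{itemize}
Put $\tilde z^\alpha_{ik}(y)=z^\alpha_{ik}(q)$ for the final point $q$, and let $\tilde a^\alpha_i(y)$ be the softmax of these values.
The function $\tilde z^\alpha_{ik}$ is constant on each leaf.

\paragraph{Trees for the maximizer.}
Fix $(i,\alpha)$.
For a Gumbel vector $\omega$, let $k_\omega(y)$ be the maximizer of $\tilde z^\alpha_{ik}(y)+\omega_k$ over the mask; it is almost surely unique for all $y$.
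Call $\omega$ \emph{good} if $k_\omega$ is computed on $\Omega_l$ by a decision tree of depth at most $6t^2$.
In that case choose such a tree, depending only on the function $k_\omega$, and let $J_\omega(y)$ be the set of bits it queries on $y$.
Otherwise let $J_\omega(y)=\emptyset$.
Define
\[
c^\alpha_i(y)_j=\Prob_\omega(j\in J_\omega(y))+\frac1n\,,\qquad\text{so that}\qquad c^\alpha_i(y)[T_l]\le6t^2+1\le R\,.
\]

\paragraph{The new weights.}
For $y\in\Omega_l$ we set
\begin{equation}\label{eq:weights}
w_i^l(y)=\Lambda\left(2v_{ii}(y)+21\sum_\alpha\Big(\sum_ka^\alpha_{ik}(y)\,v_{ik}(y)+c^\alpha_i(y)\Big)\right).
\end{equation}
We call $y\in\Omega_l$ \emph{light at level $l$} if $w_i^l(y)[T_l]\le S_l$ for all $i$.

\subsection{Four likely events}
We show that, except with probability $1/n$, the following all hold.
\begin{enumerate}
\item[(E1)] For every $l$, all points of $\Omega_l$ within distance $t$ of $x_l$ are light at level $l$.
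\item[(E2)] No tree for the logits has a failed leaf.
\item[(E3)] For every $l,i,\alpha$, we have $\Prob_\omega(\omega\text{ is not good})\le1/n$.
\item[(E4)] Every pair of points of $\mathcal P$ is regular.
\end{enumerate}
The first three estimates hold for each fixed circuit.

\paragraph{Event (E1).}
Let $\chi_l$ be the probability that $x_l$ is not light at level $l$, so that $\chi_0=0$.
Given $\mathcal F_{l-1}$ and $T'$, the point $x_l$ is uniform in $\Omega_{l-1}$: its bits outside $T'$ come from $x_{l-1}$, and the others are fresh.
Thus $x_l$ is independent of $T'$ given $\mathcal F_{l-1}$, and it is light at level $l-1$ except with probability $\chi_{l-1}$.

Condition on $\mathcal F_{l-1}$ and on such a value of $x_l$.
Then $v_{ik}(x_l)[T']$ is a sum of independent variables in $[0,1]$, with mean at most $2BS_{l-1}p_l\le1$.
By \eqref{eq:chernoff}, it exceeds $R$ with probability at most $e^{2-R}$.
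If this happens for no pair $(i,k)$, then \eqref{eq:weights} gives $w^l_i(x_l)[T_l]\le\Lambda(2R+42HR)\le S$.
Hence $\chi_l\le l(n+1)^2e^{2-R}$.

Given $\mathcal F_l$, flipping a fixed subset of $T_l$ in $x_l$ produces another uniform point of $\Omega_l$.
There are at most $(n+1)^t$ subsets of size at most $t$.
So (E1) fails with probability at most $(n+1)^{t+4}e^{2-R}\le e^{-t^2}$.

\paragraph{Event (E2).}
Fix $l,i,k$.
Condition on $\mathcal F_{l-1}$ and $x_{l-1}$, and assume the assertion of (E1) at level $l-1$, which they determine.
A \emph{transcript} of length $s\le t$ is a sequence of $s$ distinct bits of $T_{l-1}$ with answers, such that each bit $j$ has $v_{ik}(q)_j>\eta$ at the point $q$ obtained from $x_{l-1}$ and the previous answers.
The set of transcripts does not depend on $T'$.

Each of these points $q$ is light, so at most $2BS_{l-1}/\eta$ bits qualify at each step.
There are thus at most $(4BS_{l-1}/\eta)^s=(2p_l)^{-s}$ transcripts of length $s$.
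The tree can follow one only if all its bits lie in $T'$, which has probability $p_l^s$.
In particular, the tree reaches depth $t$ with probability at most $2^{-t}$.

For a transcript of length $s<t$, with bit set $J$ and final point $q$, let $X$ be the sum of $v_{ik}(q)_j/\eta$ over those $j\in T'\setminus J$ for which $v_{ik}(q)_j\le\eta$.
This variable is independent of the event $J\subseteq T'$, and $\E X\le1/4$.
If the transcript ends at a failed leaf, then $X>1/(2\eta)=t$.
By \eqref{eq:chernoff}, the tree has a failed leaf with probability at most
\[
2^{-t}+\sum_{s<t}2^{-s}e^{1/2-t}\le5\cdot2^{-t}\,.
\]
So the probability that (E1) holds and (E2) fails is at most $5L(n+1)^22^{-t}=O(n^{-7})$.

\paragraph{Event (E3).}
Fix $l,i,\alpha,\omega$, and condition on $\mathcal F_{l-1}$, $x_{l-1}$ and $T'$.
This determines the trees for the logits.
The trees $(i,k)$ with $k$ in the mask have at most $(n+1)2^t\le4^t$ leaves in total, and each leaf is a conjunction of at most $t$ literals.
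Sort the leaves by decreasing value of $\tilde z^\alpha_{ik}+\omega_k$, and let $F_s$ be the disjunction of the first $s$ leaves.
The first leaf satisfied by $y$ belongs to the tree of $k_\omega(y)$, and binary search finds it by evaluating at most $2t$ of the functions $F_s$.

By the switching lemma, all the $F_s$ have decision tree depth less than $3t$ on $\Omega_l$, except with probability $4^t2^{-3t}=2^{-t}$.
When they do, $\omega$ is good.
Averaging over $\omega$ and applying Markov's inequality, we find that (E3) fails with probability at most $LH(n+1)\,n\,2^{-t}=O(n^{-6})$.

\paragraph{Event (E4).}
The set $\mathcal P$ is independent of the circuit and has at most $(n+1)^{t+1}$ points.
Each pair is irregular with probability at most $e^{-256\ln^2n}\le e^{-t^2}$.
So (E4) fails with probability at most $(n+1)^{2t+2}e^{-t^2}\le e^{-t^2/2}$.

\subsection{Conclusion of the proof}
Assume (E1)--(E4).
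We prove \eqref{eq:cert} by induction; it is clear for $l=0$.
Suppose that it holds for $l-1$.
By \eqref{eq:regB} and the subadditivity of $\min\{1,\cdot\}$, all $y,y'\in\mathcal P\cap\Omega_{l-1}$ satisfy
\begin{equation}\label{eq:v}
\min\{1,|\Delta z^\alpha_{ik}|\}\le v_{ik}(y)[y\triangle y']\,,\qquad\|\Delta h_k^{l-1}\|\le2\,v_{ik}(y)[y\triangle y']\,.
\end{equation}
Let $y\in\mathcal P\cap\Omega_l$, and let $q$ and $J$ be the final state of the tree $(i,k)$ on $y$.
Then $q\in\mathcal P\cap\Omega_{l-1}$ and $q\triangle y\subseteq T'\setminus J$.
Applying \eqref{eq:v} to the pair $(q,y)$ and using (E2), we obtain $|\tilde z^\alpha_{ik}(y)-z^\alpha_{ik}(y)|\le1/2$.

Now let $y\ne y'$ both lie in $\mathcal P\cap\Omega_l$.
If $\omega$ is good and $J_\omega(y)$ is disjoint from $y\triangle y'$, then $k_\omega(y)=k_\omega(y')$.
The Gumbel representation and (E3) therefore give
\[
d_{\mathrm{TV}}\left(\tilde a_i^\alpha(y),\tilde a_i^\alpha(y')\right)\le\Prob_\omega\left(k_\omega(y)\ne k_\omega(y')\right)\le c^\alpha_i(y)[y\triangle y']\,.
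\]
Since the tokens lie in the unit ball, Lemma \ref{lem:round} and \eqref{eq:v} yield
\[
\|\Delta u^\alpha_i\|\le\sum_ka^\alpha_{ik}(y)\|\Delta h^{l-1}_k\|+\|\Delta a^\alpha_i\|_1\le21\Big(\sum_ka^\alpha_{ik}(y)\,v_{ik}(y)+c^\alpha_i(y)\Big)[y\triangle y']\,.
\]
Together with \eqref{eq:regL} and \eqref{eq:weights}, this proves \eqref{eq:cert} for $l$.

Finally, consider
\[
Y=\sum_{j\in T_L}\left\|h^L_i(x_L)-h^L_i\big((x_L)^j\big)\right\|.
\]
By \eqref{eq:cert} and (E1), $Y\le S$ except with probability $1/n$.
As $Y\le2n$ always, $\E Y\le2S$.
On the other hand, the circuit, $x_L$ and $T_L$ are independent, $x_L$ is uniform on the cube, and each bit lies in $T_L$ with probability $\prod_lp_l/(10t)$.
Hence
\[
\E\Inf(h_i^L)=\E Y\,\prod_{l=1}^L\frac{10t}{p_l}\le2S\prod_{l=1}^L160BS_{l-1}t^2=4\left(160BSt^2\right)^L.
\]
Since $S=308H\Lambda t^2$, the theorem follows.
\qed

\section{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}
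Here $\|\cdot\|_{L^p}$ denotes a moment norm over the weights.
Feed two fixed families of unit vectors $(h_i)$ and $(\tilde h_i)$ to one layer.
Put $\delta_i=|h_i-\tilde h_i|$, and let $\Delta$ denote differences between the two computations.

Fix a head $\alpha$ and a query position $i$.
Let $\pi=\pi^\alpha_i$ be the softmax of the positional biases alone, and let $\zeta_k,\tilde\zeta_k$ be the random parts of the two logits.
Each of these variables $\zeta$ satisfies
\[
\E e^{\pm6\zeta}=(1-36\beta^2/r)^{-r/2}\le e^{27\beta^2}\,,
\]
because $r\ge64\beta^2$.
Let $\zeta(\theta)=(1-\theta)\zeta+\theta\tilde\zeta$.
By Jensen's inequality, the corresponding attention weights satisfy
\[
a_k(\theta)\le\pi_k\exp\Big(\zeta_k(\theta)-\sum_{k'}\pi_{k'}\zeta_{k'}(\theta)\Big).
\]
The exponent is twice a convex combination of the variables $\pm\zeta_{k'}$ and $\pm\tilde\zeta_{k'}$.
Convexity of the exponential gives $\|a_k(\theta)\|_{L^3}\le\pi_ke^{9\beta^2}$.
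By \eqref{eq:split}, $\|\zeta_k-\tilde\zeta_k\|_{L^6}\le C\beta(\delta_i+\delta_k)$.
Since $|\Delta u_i^\alpha|\le\sum_ka_k(0)\delta_k+\|a(1)-a(0)\|_1$, we obtain from \eqref{eq:softmax} and H\"older's inequality
\[
\|\Delta u_i^\alpha\|_{L^2}\le Ce^{10\beta^2}\Big(\delta_i+\sum_k\pi^\alpha_{ik}\delta_k\Big).
\]

For $d\ge5$, Lemma \ref{lem:ball} gives $\E|h+\sigma Zv|^{-4}\le80$.
By \eqref{eq:norm} and the Cauchy--Schwarz inequality, the outputs of a sublayer on two fixed inputs differ by at most $C(|\Delta h|+|\Delta v|)$ in $L^2$.
The maps $u\mapsto V_\alpha u$ and $g\mapsto\tau(W_1g)/\sqrt{4d}$ do not increase mean square distances.
Conditioning successively on the independent matrices, we find
\[
\|\Delta h_i'\|_{L^2}\le\Gamma\,(\Pi\delta)_i\,,\qquad\Pi_{ik}=\frac12\mathbf 1_{i=k}+\frac1{2H}\sum_\alpha\pi^\alpha_{ik}\,.
\]
The matrix $\Pi$ is deterministic and stochastic; let $\Pi_l$ be its value in layer $l$.
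Put $D_j=|h^L_0(x)-h^L_0(x^j)|$.
The initial tokens of $x$ and $x^j$ differ only at position $j$, so Minkowski's inequality and induction give
\[
\|D_j\|_{L^2}\le2\Gamma^L(\Pi_L\cdots\Pi_1)_{0j}\,.
\]
Summing over $j$ and using \eqref{eq:readout} proves the first claim.

With full masks and no biases, $(\Pi_L\cdots\Pi_1)_{0j}\le1/n$ for $j\ge1$, so $\E\sum_jD_j^2\le4\Gamma^{2L}/n$.
It remains to show that
\[
\Prob_\xi(\sens(\psi,x)>0)\le2\Big(\sum_jD_j^2\Big)^{1/2}.
\]
We may assume that all $D_j\le1$.
Let $h=h_0^L(x)$, and write $h_0^L(x^j)=\lambda_jh+f_j$ with $f_j\perp h$.
Then $\lambda_j\ge1/2$ and $|f_j|\le D_j$.
A sensitive bit requires $|\xi\cdot h|\le2\max_j|\xi\cdot f_j|$.
The standard Gaussian $\xi\cdot h$ is independent of the right-hand side, so this has probability at most $2\,\E\max_j|\xi\cdot f_j|\le2(\sum_jD_j^2)^{1/2}$.
Averaging over the other weights proves the second claim.
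\qed

\begin{thebibliography}{99}
\bibitem{valle} G. Valle-P\'erez, C. Q. Camargo, and A. A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. \emph{ICLR}, 2019.
\bibitem{lmn} N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM}, 40(3), 1993.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{bhatt} S. Bhattamishra, A. Patel, V. Kanade, and P. Blunsom. Simplicity bias in transformers and their ability to learn sparse Boolean functions. \emph{ACL}, 2023.
\bibitem{vaswani} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem{hahnrofin} M. Hahn and M. Rofin. Why are sensitive functions hard for transformers? \emph{ACL}, 2024.
\bibitem{vasudeva} B. Vasudeva et al. Transformers learn low sensitivity functions: investigations and implications. \emph{ICLR}, 2025.
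\bibitem{kover} B. K\"over, A. Butoi, A. Svete, M. Hahn, and R. Cotterell. Understanding the parameter space geometry of transformers encoding Boolean functions. arXiv:2606.08768, 2026.
\bibitem{hahn} M. Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{TACL}, 8, 2020.
\bibitem{hao} Y. Hao, D. Angluin, and R. Frank. Formal language recognition by hard attention transformers: perspectives from circuit complexity. \emph{TACL}, 10, 2022.
\bibitem{boppana} R. B. Boppana. The average sensitivity of bounded-depth circuits. \emph{Inform. Process. Lett.}, 63(5), 1997.
\bibitem{chiang} D. Chiang and P. Cholak. Overcoming a theoretical limitation of self-attention. \emph{ACL}, 2022.
\bibitem{depalma} G. De Palma, B. T. Kiani, and S. Lloyd. Random deep neural networks are biased towards simple functions. \emph{NeurIPS}, 2019.
\bibitem{haris} T. Haris, Z. Zhang, and Y. Yoshida. Noise stability of transformer models. arXiv:2602.08287, 2026.
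\bibitem{koz} A. Kozachinskiy, T. Steifer, and P. Wa{\l}\k{e}ga. Parity, sensitivity, and transformers. arXiv:2602.05896, 2026.
\bibitem{li} Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. \emph{ICLR}, 2024.
\bibitem{hastad} J. H{\aa}stad. \emph{Computational Limitations of Small-Depth Circuits}. MIT Press, 1987.
\bibitem{aaronson} S. Aaronson. Quantum certificate complexity. \emph{J. Comput. System Sci.}, 74(3), 2008.
\bibitem{tal} A. Tal. Properties and applications of Boolean function composition. \emph{ITCS}, 2013.
\bibitem{gstw} P. Gopalan, R. Servedio, A. Tal, and A. Wigderson. Degree and sensitivity: tails of two distributions. arXiv:1604.07432, 2016.
\bibitem{yellott} J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{J. Math. Psych.}, 15(2), 1977.
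\bibitem{vv} L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 47, 1986.
\bibitem{vitale} R. A. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.}, 24(4), 1996.
\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\end{thebibliography}

\end{document}
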